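# A Short Proof for the Faster Noisy Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li (2022) stated that momentum lets the noisy power method find a top-$k$ eigenspace in $\tilde O(\sqrt{\lambda_k/(\lambda_k-\lambda_{q+1})})$ iterations, where $q$ lies between the target rank $k$ and the iteration rank $p$. Their analysis uses complex Schur decompositions, a Sylvester equation and a rescaled pseudo-inverse potential. We give a short proof that follows one unnormalized vector through the iteration and compares two scalar growth rates. The statement as printed is false, because it omits two conditions on which its proof tacitly relies: a bound on the scale of the matrix, and independence of one noise condition from the choice of basis. We show by counterexamples that neither can be dropped. With both in place, we prove the theorem for all $k\le q\le p$, with the original noise bounds, constants and success probability. The iteration count also loses its logarithmic dependence on $\lambda_q-\lambda_{q+1}$.

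**Keywords:** Noisy power method, momentum acceleration, spectral gap, elementary proof

## 1. Introduction

Dominant eigenspaces often have to be computed from inexact matrix-vector products, for reasons of sampling, communication or privacy. Hardt and Price (2014) showed that the power method tolerates such errors, at a rate governed by the gap $\lambda_k-\lambda_{k+1}$. For iterates with $p\ge q\ge k$ columns, Gu (2015) obtained the larger gap $\lambda_k-\lambda_{q+1}$ without noise, and Balcan et al. (2016) treated the noisy case. Momentum replaces the gap by its square root (Xu et al., 2018), and Mai and Johansson (2019) studied it with inexact products. Xu and Li (2022) combined these features in the *faster noisy power method*
$$X_{t+1}R_{t+1}=AX_t-\beta X_{t-1}R_t^{-1}+\xi_t\in\mathbb R^{n\times p}.\tag{1}$$
Here $\beta>0$, the noise $\xi_t$ may depend on the iterates, and the left side is a QR factorization with $R_{t+1}$ invertible. The method starts from $X_{-1}=0$ and the orthonormalization $X_0$ of a standard Gaussian matrix.

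Two later analyses are the closest to ours. Xu (2023) used noise-corrupted Chebyshev polynomials to remove a column-space condition of Xu and Li and to reach the optimal iteration count. The noise bounds there are different. In the form derived by Aguié et al. (2026), they involve a power of the target accuracy whose exponent grows as the gap closes. Aguié et al. obtained acceleration under the noise bounds of Hardt and Price for $p=q=k$, through two coupled matrix recurrences. Neither result is stated under the hypotheses of Xu and Li. This leaves the following question.

*How much machinery does the theorem of Xu and Li need?*

We show that an induction on one scalar sequence is enough. The hypotheses say that the noise acting on a vector is small relative to two quantities: its dominant coordinates, and its distance from the dominant invariant subspace. The first therefore grows almost as fast as it would without noise, and the second almost as slowly. Their ratio bounds the error.

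The printed theorem cannot be proved verbatim, since it is false (Proposition 2). Theorem 1 adds the two missing conditions. One holds after the usual normalization $\|A\|\le1$. The other is automatic if $k=q$, if $q=p$, or if there is no noise.

Several ingredients come from earlier work. The augmented matrix $B$ and its eigenvectors appear in Xu et al. (2018) and Xu and Li (2022). Starting vectors whose coordinates $k+1,\dots,q$ vanish underlie Gu (2015) and Balcan et al. (2016). Hardt and Price (2014) follow a fixed $k$-dimensional subspace through a noisy step. Expanding the accumulated noise in Chebyshev polynomials, which Lemma 4 does implicitly, is central to Xu (2023) and Aguié et al. (2026). Our induction is a standard discrete Gronwall argument. What we add is the reduction of the column condition to Lemma 3, the resulting vector-by-vector proof, and the counterexamples.

## 2. Notions and Notations

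Let $A\in\mathbb R^{n\times n}$ be positive semi-definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_j$. Put $U_j=[u_1,\dots,u_j]$. Norms are Euclidean or spectral, $\dagger$ denotes the pseudo-inverse, and $(x;x')$ denotes vertical stacking. In distances and angles, a matrix stands for its column space.

Write $\theta_{\min}$ and $\theta_{\max}$ for the smallest and largest principal angles. We use two standard facts about subspaces $\mathcal Y,\mathcal V$.

- Every $y\in\mathcal Y$ satisfies $\operatorname{dist}(y,\mathcal V)\ge\|y\|\sin\theta_{\min}(\mathcal Y,\mathcal V)$.
- If $\dim\mathcal V\le\dim\mathcal Y$, then $\sin\theta_{\max}(\mathcal Y,\mathcal V)$ is the largest distance from a unit vector of $\mathcal V$ to $\mathcal Y$. For equal dimensions, the two roles can be exchanged.

Throughout, $k\le q\le p$ and $\lambda_q>2\sqrt\beta\ge\lambda_{q+1}$. Set
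$$\lambda_j^\pm=\frac{\lambda_j\pm\sqrt{\lambda_j^2-4\beta}}2,\qquad r=\sqrt\beta,\qquad \mu=\lambda_k^+,\qquad \Delta=\mu-r,\qquad \gamma=\frac{\lambda_k-2r}{\lambda_k}.$$
Since $\lambda_k=\mu+\beta/\mu\ge\mu$, we have $\gamma=\Delta^2/(\mu\lambda_k)$, and hence $\Delta/\mu\ge\sqrt\gamma$.

Following Xu and Li, let $S_0=I$, let $S_t=(I+R_t^{-\top}R_t^{-1})^{-1/2}$ for $t\ge1$, and let
$$B=\begin{bmatrix}A&-\beta I\\ I&0\end{bmatrix},\qquad Y_t=\begin{bmatrix}X_t\\X_{t-1}R_t^{-1}\end{bmatrix}S_t,\qquad E_t=\begin{bmatrix}\xi_t\\0\end{bmatrix}S_t.$$
The columns of $Y_t$ are orthonormal, and $\|S_t\|\le1$. For $j\le q$, the vectors
$$v_j=\frac{(\lambda_j^+u_j;\,u_j)}{\sqrt{(\lambda_j^+)^2+1}},\qquad w_j=\frac{(\lambda_j^+u_j;\,-\beta u_j)}{\sqrt{(\lambda_j^+)^2+\beta^2}}$$
satisfy $Bv_j=\lambda_j^+v_j$ and $B^\top w_j=\lambda_j^+w_j$. The matrices $V_j=[v_1,\dots,v_j]$ and $W_j=[w_1,\dots,w_j]$ are orthonormal bases of dominant invariant subspaces of $B$ and $B^\top$. Finally, put
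$$\Lambda=\operatorname{diag}(\lambda_1^+,\dots,\lambda_q^+),\quad Z_t=W_q^\top Y_t,\quad G_t=\Lambda^{-1}W_q^\top E_t,\quad J_j=\begin{bmatrix}I_j\\0\end{bmatrix}\in\mathbb R^{q\times j}.$$
The $q$-th singular value $\sigma_q(Z_t)$ equals $\cos\theta_{\max}(Y_t,W_q)$.

## 3. Analysis of the Faster Noisy Power Method

We state the results and then prove the theorem. Its two short lemmas and the counterexamples are proved in the Appendix.

### 3.1. Main Results

Reading a ratio with zero denominator as $+\infty$, define
$$l_1=\max_{0\le t\le T}\frac{\sin\theta_{\max}(Y_t,V_q)}{\sin\theta_{\min}(Y_t,V_q)},\qquad l_2=\max_{0\le t\le T}\frac{\cos\theta_{\min}(Y_t,W_q)}{\cos\theta_{\max}(Y_t,W_q)}.$$

**Theorem 1** *Assume $\Delta\le16(1+\beta)$. Suppose that for $0\le t<T$,*
$$\|\xi_t\|\le\frac{\Delta^2}{256(1+l_1)(1+\beta)}\sin\theta_{\max}(Y_t,V_q),\tag{2}$$
$$\|U_q^\top\xi_t\|\le\frac{\lambda_q^+\Delta}{16(1+l_2)(1+\mu)}\cos\theta_{\max}(Y_t,W_q),\tag{3}$$
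*and, for $j=k$ and $j=q$,*
$$\operatorname{col}\big((Z_t+G_t)^\dagger J_j\big)\subset\operatorname{col}\big(Z_t^\dagger J_j\big).\tag{C$_j$}$$
*Let $\epsilon>0$, $\tau\ge1$ and $\kappa=\sqrt{(1+\mu^2)(\beta^2+\mu^2)}/\mu^2$. If*
$$T\ge\frac4{\sqrt\gamma}\log\Big(\kappa\,\frac{1+\beta}{\Delta}\,\frac{32\tau\sqrt n}{\sqrt p-\sqrt{q-1}}\,\frac1\epsilon\Big),\tag{4}$$
*then $\sin\theta_{\max}(X_T,U_k)<\epsilon$ with probability at least $1-\tau^{-\Omega(p+1-q)}-e^{-\Omega(n)}$.*

**Remark 1** Conditions (2), (3) and (C$_k$) are exactly the noise conditions of Xu and Li. Their iteration count has the additional factor $k(1+\beta+\lambda_q)/\sqrt{\lambda_q^2-4\beta}>1$ inside the logarithm. Every $T$ admitted by their theorem therefore satisfies (4).

**Remark 2** Both added conditions can be traced to the proof of their Lemma 4. That proof takes the condition number of a rescaling matrix to be $16(1+\beta)/\Delta$, which requires $\Delta\le16(1+\beta)$. It also cancels a change of basis inside a pseudo-inverse, as if $(ZR)^\dagger=R^{-1}Z^\dagger$. This identity generally fails when $p>q$. If it held, (C$_k$) would be unchanged on replacing $(Y_t,E_t)$ by $(Y_tR,E_tR)$ for invertible $R$. Given (3), requiring (C$_k$) in every such basis is equivalent to requiring (C$_k$) and (C$_q$); see Appendix A.

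**Proposition 2** *Omit either $\Delta\le16(1+\beta)$ or (C$_q$) from Theorem 1. Then there is $c>0$ such that, for all large $n$, some instance satisfies the remaining assumptions on $A$, $\beta$ and the noise for every $T$, and yet with probability at least $c$ has $\sin\theta_{\max}(X_t,U_k)>1/2$ for all $t$.*

Taking $\tau$ and $n$ large shows that each instance contradicts the printed theorem.

### 3.2. Proof of Theorem 1

Let $\rho=r+\Delta/2$. Since $r\le\beta+1/4$ and $\Delta\le16(1+\beta)$, we have $1+\rho\le\frac{37}4(1+\beta)$. The definitions also give $\|G_t\|\le\|U_q^\top\xi_t\|/\lambda_q^+$. Thus (2) and (3) imply
$$\|\xi_t\|\le\delta\sin\theta_{\min}(Y_t,V_q),\qquad \|G_t\|\le\frac{\Delta}{4\mu}\sigma_q(Z_t),\qquad\text{where }\delta=\frac{\Delta^2}{24(1+\rho)}.\tag{5}$$

Write $\theta_0=\theta_{\max}(X_0,U_q)$. The only result we import concerns the random start. By Hardt and Price (2014, Lemma 2.5 of the arXiv version), the largest principal angle between a fixed $q$-dimensional subspace and a uniformly random $p$-dimensional subspace of $\mathbb R^n$ has tangent at most $\tau\sqrt n/(\sqrt p-\sqrt{q-1})$, except with probability $\tau^{-\Omega(p+1-q)}+e^{-\Omega(n)}$. This bound is at least $1$, so we may assume
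$$\frac1{\cos\theta_0}\le\frac{\sqrt2\,\tau\sqrt n}{\sqrt p-\sqrt{q-1}}.\tag{6}$$

**One trajectory.** Fix $c\in\mathbb R^k$, and set $x_{-1}=0$ and
$$z_0=(U_q^\top X_0)^\dagger J_kc,\qquad z_{t+1}=R_{t+1}z_t,\qquad x_t=X_tz_t,\qquad y_t=(x_t;x_{t-1}).$$
Then $U_q^\top x_0=J_kc$ and $\|x_0\|\le\|c\|/\cos\theta_0$. Multiplying (1) by $z_t$ gives
$$y_{t+1}=By_t+(\xi_tz_t;0),\qquad y_t=Y_tS_t^{-1}z_t,\qquad (\xi_tz_t;0)=E_tS_t^{-1}z_t.\tag{7}$$

**The trajectory grows quickly.** The column conditions turn the noise into a small multiplicative perturbation.

**Lemma 3** *Let $Z,G\in\mathbb R^{q\times p}$ satisfy (C$_k$), (C$_q$) and $\|G\|\le\eta\,\sigma_q(Z)$, where $0\le\eta<1$. Then $G=FZ$ for a matrix $F$ such that $\|F\|\le\eta$ and $I+F$ maps $\operatorname{col}(J_k)$ onto itself.*

By (5), (7) and Lemma 3,
$$W_q^\top y_{t+1}=\Lambda(Z_t+G_t)S_t^{-1}z_t=\Lambda(I+F_t)W_q^\top y_t,\qquad\|F_t\|\le\frac{\Delta}{4\mu}.$$
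The vector $W_q^\top y_0$ lies in $\operatorname{col}(J_k)$ and has norm at least $\mu\|c\|/\sqrt{\mu^2+\beta^2}$. Hence $W_q^\top y_t$ stays in $\operatorname{col}(J_k)$, where $\Lambda$ multiplies norms by at least $\mu$. It follows that
$$\|y_T\|\ge\|W_q^\top y_T\|\ge\frac{\mu\|c\|}{\sqrt{\mu^2+\beta^2}}\Big(\mu-\frac\Delta4\Big)^T.\tag{8}$$
For $k<j\le q$, the equation $w_j^\top y_t=0$ reads $\lambda_j^+u_j^\top x_t=\beta u_j^\top x_{t-1}$. As $x_{-1}=0$, we get $u_j^\top x_t=0$ for all $t\le T$. Thus $v_j^\top y_t=0$ for these $j$, and
$$b_t:=\operatorname{dist}(y_t,V_q)=\operatorname{dist}(y_t,V_k).$$

**Its distance from $V_k$ grows slowly.** Without noise, this is the following estimate.

**Lemma 4** *For $x\in\mathbb R^n$ and $m\ge0$, we have $\operatorname{dist}(B^m(x;0),V_q)\le h_m\|x\|$, where $h_m=(m+1)r^m+mr^{m-1}$.*

The inequality $mr^{m-1}(\rho-r)\le\rho^m$ and the differentiated geometric series give
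$$h_m\le\frac{2(1+\rho)}\Delta\rho^m,\qquad \delta\sum_{m\ge0}h_m\rho^{-m-1}=\delta\,\frac{1+\rho}{(\rho-r)^2}=\frac16.$$
Since $\|z_t\|=\|x_t\|\le\|y_t\|$ and $y_t\in\operatorname{col}(Y_t)$, the first bound in (5) gives $\|\xi_tz_t\|\le\delta b_t$. Unrolling (7), we obtain
$$b_t\le h_t\|x_0\|+\delta\sum_{m=0}^{t-1}h_m\,b_{t-1-m}.$$
The constant $C=\frac{12(1+\rho)}{5\Delta}$ satisfies $\frac{2(1+\rho)}\Delta+\frac C6=C$. Induction on $t$ therefore yields
$$b_t\le C\rho^t\|x_0\|\qquad(0\le t\le T).\tag{9}$$

**Comparing the rates.** The map $c\mapsto y_T$ is linear, and it is injective by (8). Its image $\mathcal K$ thus has dimension $k$. Since $\rho/(\mu-\Delta/4)\le1-\Delta/(4\mu)\le e^{-\sqrt\gamma/4}$, dividing (9) by (8) gives
$$\sin\theta_{\max}(\mathcal K,V_k)\le\frac{\sqrt{\mu^2+\beta^2}}{\mu}\,\frac{C}{\cos\theta_0}\,e^{-T\sqrt\gamma/4}.$$
Every unit vector $u\in\operatorname{col}(U_k)$ is the upper half of some $v\in\operatorname{col}(V_k)$ with $\|v\|\le\sqrt{1+\mu^2}/\mu$. The upper half of every vector in $\mathcal K$ lies in $\operatorname{col}(X_T)$. Hence $\operatorname{dist}(u,X_T)\le\operatorname{dist}(v,\mathcal K)\le\|v\|\sin\theta_{\max}(\mathcal K,V_k)$, and so
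$$\sin\theta_{\max}(X_T,U_k)\le\frac{\kappa C}{\cos\theta_0}\,e^{-T\sqrt\gamma/4}.\tag{10}$$
Finally, $1+\rho\le\frac{37}4(1+\beta)$ gives $\sqrt2\,C<32(1+\beta)/\Delta$. By (4) and (6), the right side of (10) is less than $\epsilon$. $\square$

**Remark 3** The derivation of (10) uses only (5), the column conditions and $\cos\theta_0>0$. Under these assumptions, (10) holds at every scale of $A$, and $l_1,l_2$ play no role.

## 4. Application to Distributed PCA

Suppose that $A$ is a sum of $S$ matrices held by different nodes. A central node can run (1) without noise by broadcasting $X_t$ and adding the returned products. Each iteration transmits $O(pnS)$ numbers.

**Corollary 5** *If $\xi_t=0$ for all $t$, then the conclusion of Theorem 1 holds, with no restriction on $\Delta$, whenever*
$$T\ge\frac4{\sqrt\gamma}\log\frac{128\,\tau\sqrt n}{\sqrt\gamma\,(\sqrt p-\sqrt{q-1})\,\epsilon}.$$

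**Proof** Replacing $(A,\beta)$ by $(A/\mu,\beta/\mu^2)$ changes neither $X_t$ nor $\gamma$, so assume $\mu=1$. Then $\beta<1$, $\kappa\le2$ and $\sqrt\gamma\le\Delta<1$. Apply Theorem 1. $\square$

For $2\sqrt\beta=\lambda_{q+1}$ and constant $\tau$, the communication is $O\big(pnS\gamma^{-1/2}\log\frac n{\gamma\epsilon}\big)$, where $\gamma=(\lambda_k-\lambda_{q+1})/\lambda_k$.

## 5. Conclusion

Once its two tacit conditions are stated, the theorem of Xu and Li follows from the growth estimates (8) and (9). Their question whether the logarithmic dependence on $\lambda_q-\lambda_{q+1}$ can be removed has a positive answer in this noise model, because the intermediate coordinates of our trajectories vanish. The column conditions remain restrictive. We have not verified them for sampling or privacy noise, and make no claim about those applications.

## Appendix A. Proofs of the Lemmas

**Proof of Lemma 3** If $\sigma_q(Z)=0$, then $G=0$ and we take $F=0$. Otherwise $Z$ and $Z+G$ have full row rank. Condition (C$_q$) puts the rows of $G$ in the row space of $Z$. So $G=FZ$ with $F=GZ^\dagger$, and $\|F\|\le\eta$. Condition (C$_k$) gives $(Z+G)^\dagger J_k=Z^\dagger J_k\Psi$ for some $k\times k$ matrix $\Psi$. Multiplying by $Z+G=(I+F)Z$ gives $J_k=(I+F)J_k\Psi$. Hence $\Psi$ is invertible and $(I+F)J_k=J_k\Psi^{-1}$. $\square$

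**Proof of Lemma 4** The planes spanned by $(u_j;0)$ and $(0;u_j)$ are mutually orthogonal and $B$-invariant, and $v_j$ lies in the $j$-th plane. It therefore suffices to treat $x=u_j$.

If $j\le q$, then $B$ acts on the plane modulo $v_j$ as multiplication by its other eigenvalue $\lambda_j^-\in(0,r)$. The distance is thus at most $r^m$.

If $j>q$, then $|\lambda_j^\pm|=r$. Induction gives $B^m(u_j;0)=(s_mu_j;s_{m-1}u_j)$, where $s_{-1}=0$ and $s_m=\sum_{i=0}^m(\lambda_j^+)^i(\lambda_j^-)^{m-i}$. This vector has norm at most $|s_m|+|s_{m-1}|\le h_m$. $\square$

The proof of Theorem 1 is now complete. What follows concerns only its relation to the printed statement.

**The equivalence in Remark 2.** As in Lemma 3, we may assume that $Z$ and $Z'=Z+G$ have full row rank. If (C$_k$) and (C$_q$) hold, then $(Z'R)^\dagger=(ZR)^\dagger(I+F)^{-1}$, so (C$_k$) holds in every basis. Conversely, (C$_k$) for $(ZR,GR)$ implies
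$$\operatorname{col}(Z'^\top\Gamma^{-1}J_k)\subset\operatorname{col}(Z^\top),\qquad \Gamma=Z'RR^\top Z'^\top.$$
As $R$ varies, $\Gamma$ ranges over all positive definite matrices, and the first columns of their inverses span $\mathbb R^q$. This gives (C$_q$).

## Appendix B. Proof of Proposition 2

### B.1. Omitting the Scale Condition

Take $k=q=p=1$, $\beta=1$ and $A=\lambda u_1u_1^\top$ with $\lambda=2000$. Let $\xi_t=(\lambda I-A)X_t$. This noise closes the gap, a device also used for a tightness example by Aguié et al. (2026). It gives $X_t=X_0$ for all $t$.

Since $u_1^\top\xi_t=0$, condition (3) and the column conditions hold. Both halves of the unit vector $Y_t$ are multiples of $X_0$, so $\sin\theta_{\max}(Y_t,V_1)\ge\sin\theta_0$. Also $l_1=1$, $\|\xi_t\|=\lambda\sin\theta_0$ and $\lambda<\Delta^2/1024$. Thus (2) holds. The error always equals $\sin\theta_0$, which tends to $1$ in probability as $n\to\infty$.

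### B.2. Omitting (C$_q$)

Take $k=1$, $q=2$, $p=8$ and $\beta=1$. For a large even integer $M$, let
$$\mu=1+128/M,\qquad A=\operatorname{diag}(\mu+\mu^{-1},\,\mu+\mu^{-1},\,2,\dots,2).$$
Then $\lambda_1^+=\lambda_2^+=\mu$ and $\Delta=128/M$. Constants in $O(\cdot)$ and $\asymp$ are absolute, and those in $O_M(\cdot)$ depend only on $M$.

We split the eight columns into four pairs, called groups, whose unnormalized lengths pass close to zero in turn. During each passage $\cos\theta_{\max}(Y_t,W_q)$ is unusually large. Condition (3) then allows enough noise to undo the progress of other groups.

**Step 1: column lengths.** For $g=1,\dots,4$, define
$$d_t^g=\sin\frac{\pi(t+1)}{gM+1/2}\quad(-1\le t\le gM),\qquad d_t^g=-a_g\sin\frac{\pi(t-gM+1/2)}{4M}\quad(t\ge gM-1).$$
The choice $a_g=\sin\frac\pi{2gM+1}\big/\sin\frac\pi{8M}\asymp1$ makes the formulas agree at both common indices. Any three consecutive terms obey one formula, so
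$$|d_{t+1}^g-2d_t^g+d_{t-1}^g|\le(\pi/M)^2|d_t^g|\qquad(t\ge0).\tag{11}$$
Call $-1$ and the numbers $mM-\frac12$, for $m=g,g+4,\dots$, the *zeros* of group $g$. For $t\ge0$, the quantity $M|d_t^g|$ is comparable to the distance from $t$ to these zeros. In particular, $d_{t-1}^g=O(|d_t^g|)$. Put
$$L_t=\operatorname{diag}(d_t^1I_2,\dots,d_t^4I_2),\qquad N_t=L_t(I+L_{t-1}^2L_t^{-2})^{1/2}.$$
Then $L_{-1}=0$, and for $t\ge0$ the corresponding diagonal entries of $L_t$ and $N_t$ are comparable.

**Step 2: keeping the dominant coordinates bounded.**

*Claim.* For large $M$ there is a nonempty open set $\mathcal O\subset\mathbb R^{2\times8}$ with the following property. Each $P_0\in\mathcal O$ starts a sequence $P_{t+1}=\mu(P_t+K_t)$ such that, with $\hat Z_t=P_tN_t^{-1}$ and $\hat G_t=K_tN_t^{-1}$, for all $t$:

1. $\|P_t\|=O(1)$ and $\sigma_1(\hat Z_t)\asymp\sigma_2(\hat Z_t)>0$;
2. $\|\hat G_t\|=O\big(\sigma_2(\hat Z_t)/(M\log M)\big)$;
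3. $(\hat Z_t+\hat G_t)^\dagger J_1=\hat Z_t^\dagger J_1$.

*Proof.* For a matrix $P$ with rows $\pi_1,\pi_2$, let $\phi(P)=\langle\pi_1,\pi_2\rangle/\|\pi_2\|^2$. Each group has a $2\times2$ block of $P_t$. Give groups 1 and 3 the target block $I_2$, for which $\phi=0$. Give groups 2 and 4 the target $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$, for which $\phi=1$. Fix an absolute $\varepsilon_0>0$ such that, within $2\varepsilon_0$ of a target, the singular values lie in $[1/3,2]$ and $\phi$ is within $1/4$ of its target value. The function $\phi$ is Lipschitz there.

Let $t_j=(2j+\frac12)M$. Stage $j\ge0$ is the interval $t_j\le t<t_{j+1}$. It contains the two zeros $(2j+i)M-\frac12$, $i=1,2$. Call their groups *active* and the other two *passive*. The roles alternate between stages, and passive groups have $|d_t^g|\asymp1$ throughout a stage. We maintain this invariant:

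> At time $t_j$, the active blocks are within $\varepsilon_0$ of their targets, and the passive blocks have norm at most $2e^{256}$.

To start, set $K_t=0$ for $t<t_0$. Let $\mathcal O$ consist of those $P_0$ for which every block of $\mu^{t_0}P_0$ is at distance less than $\varepsilon_0$ from its target. Before $t_0$, all four $|d_t^g|$ are comparable, so properties 1–3 hold.

In stage $j$, write $\bar P_t=\mu^{t_j-t}P_t$ and $\bar K_t=\mu^{t_j-t}K_t$. Then $\bar P_{t+1}=\bar P_t+\bar K_t$, and $1\le\mu^{t-t_j}\le e^{256}$. Let $\phi_1,\phi_2$ be the values of $\phi$ on the active blocks at time $t_j$. Since $\phi_2-\phi_1\ge1/2$, there are row vectors $f_1,f_2=O(1)$, supported on the passive columns, such that the passive blocks of
$$P_{t_j}+(\phi_1;1)f_1+(\phi_2;1)f_2$$
equal $\mu^{-2M}$ times their targets.

Set $K_t=0$ except at the *correction times* $t=(2j+i)M+s$, where $i=1,2$ and $1\le s\le\sqrt M$. At such a time let $\varphi=\phi(\hat Z_t)$ and $\ell=(1,-\varphi)\hat Z_t$, and put
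$$\bar K_t=\omega_s\,(\varphi;1)\Big(f_i-\frac{\langle f_iN_t^{-1},\ell\rangle}{\|\ell\|^2}\,\ell N_t\Big),\qquad \omega_s=\frac{1/s}{\sum_{1\le s'\le\sqrt M}1/s'}=O\Big(\frac1{s\log M}\Big).\tag{12}$$
Then $(1,-\varphi)\hat G_t=0$ and $\hat G_t\ell^\top=0$. Also $\ell$ is orthogonal to the second row of $\hat Z_t$. Thus both $\hat Z_t$ and $\hat Z_t+\hat G_t$ contain $\ell$ in their row spaces and send $\ell^\top/\|\ell\|^2$ to $J_1$. This proves property 3.

We show by induction through the stage that the active blocks of $\bar P_t$ stay within $2\varepsilon_0$ of their targets, and that
$$\|\bar P_t\|\le\|P_{t_j}\|+2\|f_1\|+2\|f_2\|+1=O(1).$$
Suppose this holds up to time $t$. Up to a constant factor, $\max_g|d_t^g|^{-1}$ is attained at an active group. Both singular values of $\hat Z_t$ are therefore comparable to this maximum. This proves property 1 and shows that (12) is well defined.

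At a correction time, the $i$-th active block of $\hat Z_t$ has singular values $\asymp M/s\ge\sqrt M$, while the other blocks are $O(1)$. Consequently:

- $\varphi$ differs by $O(1/M)$ from the value of $\phi$ on the $i$-th active block of $\bar P_t$.
- $\|\hat G_t\|=O(\omega_s)$, since the bracket in (12) times $N_t^{-1}$ is an orthogonal projection of $f_iN_t^{-1}=O(1)$. This proves property 2.
- The subtracted term in (12) is $O(M^{-1/2})$, since $\|\ell\|\ge\sigma_2(\hat Z_t)$ and $\ell N_t=(1,-\varphi)P_t=O(1)$.

Now $f_i$ vanishes on the active columns and $\sum_s\omega_s=1$. Hence the active blocks of $\bar P$ have moved by $O(M^{-1/2})$ in total. It follows that $\varphi=\phi_i+O(M^{-1/2})$ and
$$\bar K_t=\omega_s\big[(\phi_i;1)f_i+O(M^{-1/2})\big].$$
Summing these increments closes the induction for large $M$. At time $t_{j+1}$, the passive blocks of $P$ are within $O(M^{-1/2})<\varepsilon_0$ of their targets, and the active blocks have norm at most $2e^{256}$. The roles now switch, so the invariant is restored. This proves the claim.

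**Step 3: realizing the sequence as a run of (1).** Fix a large $M$ and let $n\to\infty$. With the positive-diagonal QR convention, $\sqrt n\,U_2^\top X_0$ converges in law to a standard Gaussian matrix. So the event $P_0:=\sqrt n\,U_2^\top X_0L_0\in\mathcal O$ has probability at least some $c>0$ for all large $n$. Off this event, use zero noise. On it, take the sequence of the claim and define
$$H_t=n^{-1/2}\sum_{s=0}^t\mu^{s-t}P_s\,L_t^{-1}.$$
Then $H_0=U_2^\top X_0$, and $H_t=O_M(n^{-1/2})$ uniformly in $t$. By polar decomposition, the last $n-2$ rows of $X_0$ equal $Q(I-H_0^\top H_0)^{1/2}$ with $Q^\top Q=I$. Set
$$X_t=\begin{bmatrix}H_t\\Q(I-H_t^\top H_t)^{1/2}\end{bmatrix},\qquad \xi_t=(X_{t+1}L_{t+1}-AX_tL_t+X_{t-1}L_{t-1})L_t^{-1}.$$
These $X_t$ are orthonormal and satisfy (1) with $R_{t+1}=L_{t+1}L_t^{-1}$ and $S_t=L_tN_t^{-1}$. Multiplying $X_t$ and $\xi_t$ by $\operatorname{sign}(L_t)$ makes the diagonal of each $R_t$ positive and affects none of the hypotheses.

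With $\alpha=\mu/\sqrt{n(1+\mu^2)}$, substitution gives
$$Z_t=\alpha\hat Z_t,\qquad G_t=\alpha\hat G_t,\qquad U_2^\top\xi_t=\mu n^{-1/2}K_tL_t^{-1}.$$
Property 3 gives (C$_k$), and property 1 gives $l_2=O(1)$. By property 2,
$$\|U_2^\top\xi_t\|=O\Big(\frac{\cos\theta_{\max}(Y_t,W_2)}{M\log M}\Big).$$
The right side of (3) is $\asymp\cos\theta_{\max}(Y_t,W_2)/M$, so (3) holds once $M$ is large.

Finally, $V_2^\top Y_t=O_M(n^{-1/2})$ uniformly in $t$. As $n\to\infty$, it follows that $l_1\to1$ and that the right side of (2) tends uniformly to $\Delta^2/1024=16/M^2$. By (11),
$$\|\xi_t\|\le\pi^2/M^2+O_M(n^{-1/2}),$$
so (2) holds for large $n$. Yet $\|u_1^\top X_t\|\le\|H_t\|=O_M(n^{-1/2})$ for all $t$, so the error exceeds $1/2$ at every iteration. $\square$
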